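\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Over}{\mathrm{Over}}

\title{\bfseries A Mixture Proof of the Guarantee for\\ Online Temperature Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder can be asked to maximize entropy while keeping its total cross-entropy
against a language model within a budget. For the online version of this
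problem, Sima, Papagiannis, Grama and Szpankowski proved that Entropic Online
Sampling (EOS) has entropy loss and budget overshoot $O(R\log n)$, where $n$ is
the horizon and $R$ the drift of the instance. We give a half-page proof of this
theorem. At step $t$, EOS samples from a \emph{mixture} of the offline optimum
and another distribution, and one integral shows that the second component has
weight $O(R/t)$. The two guarantees then follow from concavity of entropy and
linearity of cross-entropy. The proof uses no Taylor expansion and no burn-in
period, and its constant is explicit and independent of the cap on the inverse
temperature. We also give short proofs of the guarantee under a tightened budget
and of the $\Omega(R)$ lower bound.
\end{abstract}

\section{Introduction}

Temperature controls how a language model trades plausibility for diversity.
\citet{sima2026} turn the choice of temperature into an optimization problem. The
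model supplies distributions $p_1,\dots,p_n$, and the decoder picks
$q_1,\dots,q_n$ with as much total entropy as possible, spending at most
$\gamma n$ in cross-entropy. With hindsight, one inverse temperature
$\lambda^\ast$ is optimal for all rounds. An online decoder does not know
$\lambda^\ast$, and their algorithm EOS uses instead the value $\lambda_t$ that is
optimal for the first $t$ rounds.

Their main theorem (Theorem~5 there) bounds both the entropy loss and the overshoot
of EOS by $O(R\log n)$. Its proof estimates $|\lambda_t-\lambda^\ast|$. Curvature is
assumed only at the point $\lambda^\ast$, so the estimate is local: it needs a bound
on third cumulants, a Taylor expansion, and a burn-in time of order $R$. Two further
expansions transfer the estimate to entropy and to cross-entropy. In each case the
early rounds, the linear terms and the remainders are summed separately.

We measure the error of round $t$ by a different number,
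\[
\theta_t=1-\rho^{|\lambda_t-\lambda^\ast|},
\]
where $\rho$ is a lower bound on the token probabilities. This number is a mixture
weight: EOS can be viewed as following the offline optimum with probability
$1-\theta_t$. Up to a factor of order $t$, it is also what one obtains by
integrating a lower bound on the curvature from $\lambda^\ast$ to $\lambda_t$. Both
facts hold however far $\lambda_t$ is from $\lambda^\ast$, so all rounds are treated
alike and $|\lambda_t-\lambda^\ast|$ never has to be bounded.

\paragraph{Our contributions.}
{\bf 1.} \textit{A simpler proof of the bicriteria guarantee}
(Theorem~\ref{thm:upper}, proved in Appendix~\ref{app:upper}). The algorithm and the
hypotheses are those of \citet{sima2026}. The only derivative we compute is that of
a tempered mean, which is a variance up to sign.

{\bf 2.} \textit{Short proofs of the two companion results}
(Theorems~\ref{thm:lower} and~\ref{thm:tight}). A classical relative-entropy identity
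replaces the sensitivity analysis of the offline value, both in the lower bound and
in the guarantee for a tightened budget. The constant in the lower bound improves.

\paragraph{Related work.}
The problem, the algorithm, the drift parameter and the original forms of all three
theorems are due to \citet{sima2026}; we know of no other proof of their guarantee.
We keep their plan of charging $O(R/t)$ to round $t$, and our hard instances are
adapted from theirs. Learning the price of a budget from past rounds is an
established method in online allocation
\citep{agrawal2014,balseiro2020,li2022}.

The individual tools are known. The pointwise comparison of two Gibbs distributions
is the calculation behind the exponential mechanism \citep{mcsherry2007}, and such
comparisons serve as stability bounds in online learning \citep{abernethy2019}.
Bounding curvature below by a decaying exponential and then integrating comes from
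the generalized self-concordance of \citet[Proposition~1]{bach2010}; see also
\citet{bach2014} and \citet[Lemma~9]{faury2020}. Our observation is that, for EOS,
this integral is exactly proportional to the mixture weight given by the pointwise
comparison. Proposition~\ref{prop:offline} is a form of the Pythagorean identity of
\citet{csiszar1975}, and the lower bound uses Le Cam's two-point method with the
Hellinger distance \citep[see][Chapter~2]{tsybakov2009}. These citations give credit
only; what we need from them is proved here.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the
results. The appendices contain the complete proofs.

\section{Setup of the Online Problem}
\label{sec:setup}

\paragraph{Notation.}
Logarithms are natural unless a base is shown. We write $H$ for entropy and $D$ for
relative entropy. An instance is a sequence $p_1,\dots,p_n$ of distributions on a
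finite alphabet $\W$; it does not depend on the sampled tokens. Given a budget
$\gamma>0$ per round, put $X_t(w)=\log(1/p_t(w))$ and
\[
q_t^\lambda(w)=\frac{p_t(w)^\lambda}{\sum_{w'}p_t(w')^\lambda},
\qquad
A_t(\lambda)=\gamma t-\sum_{i\le t}\E_{q_i^\lambda}[X_i].
\]
Thus $A_t(\lambda)$ is the budget left after $t$ rounds at inverse temperature
$\lambda$. It is nondecreasing, because (Appendix~\ref{app:facts})
\begin{equation}\label{eq:der}
A_t'(\lambda)=\sum_{i\le t}\Var_{q_i^\lambda}[X_i].
\end{equation}

\paragraph{The offline problem and the online protocol.}
Let $\OPT$ be the maximum of $\sum_tH(q_t)$ over all distributions $q_1,\dots,q_n$
with $\sum_t\E_{q_t}[X_t]\le\gamma n$. An online algorithm is fixed before the
instance and computes $q_t$ from $p_1,\dots,p_t$. Its \emph{entropy loss} and
\emph{overshoot} are
\[
\Loss=\OPT-\sum_{t=1}^nH(q_t),
\qquad
\Over=\sum_{t=1}^n\E_{q_t}[X_t]-\gamma n .
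\]
The next three assumptions are those of \citet{sima2026}.

\begin{assumption}[Probability floor]\label{as:rho}
Every $p_t(w)$ is at least $\rho>0$. We set $L=\log(1/\rho)$, so that
$0\le X_t\le L$ and $\log|\W|\le L$.
\end{assumption}

\begin{assumption}[Feasible prefixes]\label{as:feas}
For all $t\le n$,
\[
\sum_{i\le t}\min_wX_i(w)\;<\;\gamma t\;\le\;\sum_{i\le t}\frac1{|\W|}\sum_wX_i(w).
\]
\end{assumption}

Equivalently, $A_t(0)\le0<A_t(\infty)$. In particular some $X_i$ is nonconstant, so
$A_n$ is strictly increasing and has a unique root $\lambda^\ast\ge0$. We write
$Q_t=q_t^{\lambda^\ast}$.

\begin{assumption}[Curvature at $\lambda^\ast$]\label{as:curv}
For some $c>0$ and all $t\le n$, $\sum_{i\le t}\Var_{Q_i}[X_i]\ge ct$.
\end{assumption}

\begin{definition}[Drift]
Let $R_t=|A_t(\lambda^\ast)|$ and $R=\max_{t\le n}R_t$. Note that $R_n=0$.
\end{definition}

\section{Main Results}
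\label{sec:main}

We identify the comparator, recall the algorithm, and then state the lower and upper
bounds.

\subsection{The Offline Comparator}

\begin{proposition}[Loss as relative entropy]\label{prop:offline}
Under Assumptions~\ref{as:rho} and~\ref{as:feas}, $(Q_t)$ is the unique offline
optimum, and every sequence $(q_t)$ satisfies
\begin{equation}\label{eq:id}
\Loss+\lambda^\ast\,\Over=\sum_{t=1}^nD(q_t\|Q_t).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:facts}. The main theorem uses this proposition only
through $\OPT=\sum_tH(Q_t)$.

\subsection{The EOS Algorithm}

As in \citet{sima2026}, the algorithm is given a cap
$\Lambda\ge\lambda^\ast$.\footnote{They also allow $\Lambda=(L-\gamma)/c$ when the
curvature bound holds on all of $[0,\Lambda]$. This is a special case, since then
$A_n(\Lambda)\ge n(\gamma-L)+cn\Lambda=0$.}

\begin{algorithm}[H]
\caption{Entropic Online Sampling \citep{sima2026}}
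\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State receive $p_t$ and let $\lambda_t$ be a root of $A_t$ in $[0,\Lambda]$
\State if there is none, take $\lambda_t=0$ when $A_t>0$ on $[0,\Lambda]$, and
$\lambda_t=\Lambda$ when $A_t<0$ there
\State sample from $q_t=q_t^{\lambda_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Optimality of EOS up to a Logarithm}

The lower bound sets the scale for the guarantee.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, $\log|\W|\ge4\gamma/3$ and $0<R\le\gamma n/6$, and put
$B=\frac{4\gamma}3+\log\frac1{1-e^{-\gamma/3}}$. There are two instances of drift
exactly $R$ such that every online algorithm satisfies, on at least one of them,
\[
\Loss+\lambda^\ast\,\Over\;\ge\;\frac{R}{6B}.
\]
In particular, if $\Over\le0$ on both instances, then $\Loss\ge R/(6B)$ on one.
\end{theorem}

The two instances start alike but have different optima, and by \eqref{eq:id} the
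algorithm pays for its divergence from the correct one (Appendix~\ref{app:lower}).
The constant in Theorem~3 of \citet{sima2026} is $\gamma^3/(216B^4)$, which is at most
$1/(512B)$ because $B\ge4\gamma/3$.

We now come to the main theorem.

\begin{theorem}[Bicriteria guarantee]\label{thm:upper}
Under Assumptions~\ref{as:rho}--\ref{as:curv}, EOS satisfies
\[
\Loss\;\le\;\frac{L\log|\W|}{c}\,R\log_2n,
\qquad
|\Over|\;\le\;\frac{L^2}{c}\,R\log_2n .
\]
In particular, both are at most $CR\log n$ with $C=L^2/(c\log2)$.
\end{theorem}

This contains Theorem~5 of \citet{sima2026}, where $C$ may also depend on $\Lambda$
and $|\W|$. The proof (Appendix~\ref{app:upper}) shows that in every round
\[
q_t=(1-\theta_t)Q_t+\theta_tr_t
\qquad\text{with}\qquad
\theta_t\le\frac{LR_t}{ct}
\]
for some distribution $r_t$, and then sums over $t$.

\begin{remark}[Agreement of the sampled texts]
The mixture form couples EOS with the offline sampler so that their tokens at step
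$t$ differ with probability at most $\theta_t$. The two texts then differ in at most
$(L/c)R\log_2n$ positions in expectation.
\end{remark}

Holding back part of the budget removes the overshoot. The next statement gives
Theorem~6 of \citet{sima2026} and is proved in Appendix~\ref{app:tight}.

\begin{theorem}[Tightened budget]\label{thm:tight}
Let $0<\varepsilon<\gamma$, and let Assumptions~\ref{as:rho}--\ref{as:curv} hold at
budget $\gamma-\varepsilon$, with root $\lambda^\ast_\varepsilon$ and drift
$R_\varepsilon$. Run EOS at that budget with a cap
$\Lambda_\varepsilon\ge\lambda^\ast_\varepsilon$. Then, measured against the original
budget $\gamma$,
\[
\Over\le CR_\varepsilon\log n-\varepsilon n,
\qquad
\Loss\le CR_\varepsilon\log n+\Lambda_\varepsilon\varepsilon n .
\]
So the original budget is respected whenever $\varepsilon n\ge CR_\varepsilon\log n$.
\end{theorem}

\section{Concluding Remarks}

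Both halves of the guarantee for EOS come from one fact: at step $t$ the algorithm
follows the offline optimum except with probability $O(R/t)$. The factor $\log n$ is
the harmonic sum of these probabilities. Our argument does not decide whether that
factor is necessary. Like the original analysis, it does not treat conditionals that
depend on earlier tokens.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2019)]{abernethy2019}
Abernethy, J., Jung, Y.~H., Lee, C., McMillan, A., and Tewari, A. (2019).
Online learning via the differential privacy lens.
In \emph{NeurIPS}. arXiv:1711.10019.

\bibitem[Agrawal et~al.(2014)]{agrawal2014}
Agrawal, S., Wang, Z., and Ye, Y. (2014).
A dynamic near-optimal algorithm for online linear programming.
\emph{Operations Research}, 62(4):876--890.

\bibitem[Bach(2010)]{bach2010}
Bach, F. (2010).
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414.

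\bibitem[Bach(2014)]{bach2014}
Bach, F. (2014).
Adaptivity of averaged stochastic gradient descent to local strong convexity for
logistic regression.
\emph{Journal of Machine Learning Research}, 15:595--627.

\bibitem[Balseiro et~al.(2020)]{balseiro2020}
Balseiro, S., Lu, H., and Mirrokni, V. (2020).
Dual mirror descent for online allocation problems.
In \emph{ICML}. arXiv:2002.10421.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
Csisz\'ar, I. (1975).
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158.

\bibitem[Faury et~al.(2020)]{faury2020}
Faury, L., Abeille, M., Calauz\`enes, C., and Fercoq, O. (2020).
Improved optimistic algorithms for logistic bandits.
In \emph{ICML}. arXiv:2002.07530.

\bibitem[Li and Ye(2022)]{li2022}
Li, X. and Ye, Y. (2022).
Online linear programming: Dual convergence, new algorithms, and regret bounds.
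\emph{Operations Research}, 70(5):2948--2966.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
McSherry, F. and Talwar, K. (2007).
Mechanism design via differential privacy.
In \emph{FOCS}, pages 94--103.

\bibitem[Sima et~al.(2026)]{sima2026}
Sima, J., Papagiannis, N., Grama, A., and Szpankowski, W. (2026).
Information-theoretic foundations of online temperature sampling.
arXiv:2610.15043.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009).
\emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\appendix

\section{Basic Identities}
\label{app:facts}

Write $q_t^\lambda=e^{-\lambda X_t}/Z_t(\lambda)$. Then
$\partial_\lambda q_t^\lambda=q_t^\lambda\,(\E_{q_t^\lambda}[X_t]-X_t)$, so
$\partial_\lambda\E_{q_t^\lambda}[X_t]=-\Var_{q_t^\lambda}[X_t]$. This gives
\eqref{eq:der}.

\begin{proof}[Proof of Proposition~\ref{prop:offline}]
Average $\log(1/Q_t)=\lambda^\ast X_t+\log Z_t(\lambda^\ast)$ under $q_t$ and under
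$Q_t$, and subtract:
\[
H(q_t)+D(q_t\|Q_t)-H(Q_t)=\lambda^\ast\big(\E_{q_t}[X_t]-\E_{Q_t}[X_t]\big).
\]
Since $\sum_t\E_{Q_t}[X_t]=\gamma n$, the sequence $(Q_t)$ is feasible and the right
sides sum to $\lambda^\ast\Over$. Hence any other sequence with $\Over\le0$ has
smaller total entropy. So $\OPT=\sum_tH(Q_t)$, and the summed identity is
\eqref{eq:id}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
Let $\delta_t=|\lambda_t-\lambda^\ast|$ and $\theta_t=1-\rho^{\delta_t}\in[0,1)$.

\textbf{Step 1: $q_t$ is a mixture.}
The values of $p_i$ lie in $[\rho,1]$, so the ratio of any two values of
$p_i^{\lambda-\lambda^\ast}$ is at least $\rho^{|\lambda-\lambda^\ast|}$. Hence, for
all $i$, $w$ and $\lambda$,
\begin{equation}\label{eq:dom}
q_i^\lambda(w)
=\frac{p_i(w)^{\lambda-\lambda^\ast}}{\E_{Q_i}\big[p_i^{\lambda-\lambda^\ast}\big]}\,Q_i(w)
\;\ge\;\rho^{|\lambda-\lambda^\ast|}\,Q_i(w).
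\end{equation}
In particular $q_t\ge(1-\theta_t)Q_t$, that is,
$q_t=(1-\theta_t)Q_t+\theta_tr_t$ for some distribution $r_t$. Entropy is concave
with values in $[0,\log|\W|]$, and $X_t$ has values in $[0,L]$. Therefore
\begin{equation}\label{eq:round}
H(Q_t)-H(q_t)\le\theta_t\log|\W|,
\qquad
\big|\E_{q_t}[X_t]-\E_{Q_t}[X_t]\big|\le\theta_tL .
\end{equation}

\textbf{Step 2: the weights are small.}
Since $\Var_q[X]=\min_m\E_q[(X-m)^2]$, inequality \eqref{eq:dom} passes to variances.
By \eqref{eq:der} and Assumption~\ref{as:curv}, this gives
$A_t'(\lambda)\ge ct\,\rho^{|\lambda-\lambda^\ast|}$ for all $\lambda$. Also
$A_t(\lambda_t)$ lies between $0$ and $A_t(\lambda^\ast)$; this holds even when
$\lambda_t$ is clipped, because $A_t$ is nondecreasing and
$\lambda^\ast\in[0,\Lambda]$. Thus
\[
R_t\;\ge\;|A_t(\lambda_t)-A_t(\lambda^\ast)|
\;\ge\;ct\int_0^{\delta_t}\rho^s\,ds
\;=\;\frac{ct}{L}\,\theta_t .
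\]
Using $R_n=0$ and $x\le\log_2(1+x)$ on $[0,1]$, we get
\[
\sum_{t=1}^n\theta_t\;\le\;\frac{LR}{c}\sum_{t=1}^{n-1}\frac1t\;\le\;\frac{LR}{c}\log_2n .
\]
Summing \eqref{eq:round} over $t$ now proves both bounds, since $\sum_tH(Q_t)=\OPT$
and $\sum_t\E_{Q_t}[X_t]=\gamma n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

\begin{proof}
Let $\OPT_\varepsilon$ be the offline value at budget $\gamma-\varepsilon$. By
Theorem~\ref{thm:upper}, the output has cross-entropy at most
$(\gamma-\varepsilon)n+CR_\varepsilon\log n$ and entropy at least
$\OPT_\varepsilon-CR_\varepsilon\log n$. An optimal sequence for $\gamma$ overshoots
the tightened budget by at most $\varepsilon n$. Applying \eqref{eq:id} to it at the
tightened budget gives
$\OPT_\varepsilon-\OPT+\lambda^\ast_\varepsilon\varepsilon n\ge0$, and both claims
follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
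\label{app:lower}

\begin{proof}
Like \citet{sima2026}, we use distributions with two probability levels on
$M=\lceil e^{4\gamma/3}\rceil$ symbols and discard the other symbols. (Sampling a
discarded symbol would cost infinite cross-entropy.)

\textbf{Step 1: two-level distributions.}
For $0<a\le\log M$, let $d_a$ give the first symbol probability $e^{-a}$ and each
other symbol probability $e^{-b}$, where $b=\log\frac{M-1}{1-e^{-a}}\ge\log M$. Let
$h(\lambda,a)$ be the cross-entropy against $d_a$ of its tempered version; we call it
the \emph{cost} of $d_a$ at $\lambda$. If the tempered version has mass $x$ outside
the first symbol, then
\begin{equation}\label{eq:cost}
h(\lambda,a)=a+(b-a)x\;\le\;a+(M-1)(b-a)e^{-\lambda(b-a)} .
\end{equation}
For fixed $a<\log M$, the cost decreases continuously and strictly from
$h(0,a)>\log M$ to $a$ as $\lambda$ grows. For fixed $\lambda>0$, it equals $\log M$
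at $a=\log M$ and tends to $0$ as $a\to0$, so it takes every value in $(0,\log M]$.

\textbf{Step 2: the two instances.}
Let $N=\max\{2,\lceil6R/\gamma\rceil\}\le n$, $k_1=\lfloor N/2\rfloor$ and
$k_2=\lceil N/2\rceil$. Since $k_1\ge N/3$ and $k_2\ge N/2$, we have
$R/k_1\le\gamma/2$ and $R/k_2\le\gamma/3$. Put
\[
a=\gamma-\frac{4R}{3k_1},\qquad
h_1=\gamma-\frac R{k_1},\qquad
h_2=\gamma+\frac R{k_2}.
\]
Then $\gamma/3\le a<h_1<\gamma<h_2\le\log M$, so there are $\mu_1,\mu_2>0$ with
$h(\mu_j,a)=h_j$. Instance $j\in\{1,2\}$ has three blocks, each repeating one
two-level distribution:
\begin{itemize}
\item $k_j$ rounds of $d_a$;
\item $k_{3-j}$ rounds whose cost at $\mu_j$ is $h_{3-j}$;
\item $n-N$ rounds whose cost at $\mu_j$ is $\gamma$.
\end{itemize}
As $t$ grows, $A_t(\mu_j)$ moves linearly from $0$ to $\pm R$, returns linearly to $0$
at $t=N$, and stays there. So instance $j$ has $\lambda^\ast=\mu_j$ and drift exactly
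$R$.

\textbf{Step 3: no choice is close to both optima.}
In each of the first $k_1$ rounds the algorithm has seen only $d_a$, so it outputs the
same distribution $q$ on both instances. Let $P_j$ be $d_a$ tempered at $\mu_j$, and
let $x_j=(h_j-a)/(b-a)$ be its mass outside the first symbol. We have $b\le B$,
because $M-1<e^{4\gamma/3}$ and $a\ge\gamma/3$. Hence $x_1\ge R/(3k_1B)$, and
$x_2\ge4x_1$ since $h_2-a\ge4(h_1-a)$. From $-\log u\ge1-u$,
\begin{align*}
D(q\|P_1)+D(q\|P_2)
&=-2\,\E_q\Big[\log\frac{\sqrt{P_1P_2}}{q}\Big]
\;\ge\;2-2\sum_w\sqrt{P_1(w)P_2(w)}\\
&=\sum_w\Big(\sqrt{P_2(w)}-\sqrt{P_1(w)}\Big)^2
\;\ge\;(\sqrt{x_2}-\sqrt{x_1})^2\;\ge\;x_1 .
\end{align*}
So the right sides of \eqref{eq:id} for the two instances add up to at least
$k_1x_1\ge R/(3B)$, and one of them is at least $R/(6B)$.
\end{proof}

\begin{remark}[The hard instances satisfy the assumptions]
Assumption~\ref{as:rho} holds on the $M$ symbols, and Assumption~\ref{as:curv} holds
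because the first round has positive variance. In Assumption~\ref{as:feas}, the right
inequality follows from $h(0,\cdot)\ge\log M>\gamma$. For the left one,
$\sum_{i\le t}(\gamma-\min_wX_i(w))$ is linear in $t$ on each block. It is positive at
$t=k_j$ because $a<\gamma$, and at $t=N$ and $t=n$ because it exceeds $A_t(\mu_j)=0$.

For $R\ge\gamma/6$, the constants $\rho$ and $c$ can be chosen to depend only on
$\gamma$. Indeed $N\le12R/\gamma$, so $(R/k_1,R/k_2)$ lies in the compact set
$[\gamma/12,\gamma/2]\times[\gamma/12,\gamma/3]$, on which $\mu_j$ is continuous and
positive. All costs are at least $\gamma/2$, so \eqref{eq:cost} keeps the parameter of
every block away from $0$. This gives $\rho$. In the first and third blocks, the two
values of $X_t$ differ by at least $\log M-\gamma\ge\gamma/3$, and each has tempered
mass at least $\rho^{\mu_j}/M$. These blocks fill at least a third of every prefix,
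which gives $c$.
\end{remark}

\end{document}
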